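\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\YY}{{\cal Y}}
\newcommand{\FF}{{\cal F}}
\newcommand{\QQ}{{\cal Q}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\side}{\mathrm{side}}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\begin{document}

\title{Gaussian concentration for the Euclidean minimal matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the length of the minimal matching of $n$ i.i.d.\ points in the unit square has Gaussian tails, with a constant that depends neither on $n$ nor on the law of the points. This removes the logarithmic loss in the bounds of Rhee and Talagrand. For uniform points the variance is of order exactly one. The proof describes the sample by cumulative parities along a curve, and extends the matching length from a high probability set on which it is regular in these coordinates. For uniform points in dimension $d$ and edge cost $|e|^p$, the method gives Gaussian tails at scale $n^{1/2-p/d}$ whenever $p \le d$, and this range of $p$ cannot be enlarged.
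\end{abstract}

\section{Introduction}
Let $X=(X_1,\dots,X_n)$ be i.i.d.\ points in $[0,1]^d$, with $n$ even. We study the cheapest way to split them into pairs.
\begin{definition}[minimal matching]
Let $x$ be a multiset of an even number of points of $\RR^d$, and let $p>0$. The cost of an edge $uv$ is $|u-v|^p$, and $M_p(x)$ is the least total cost of a perfect matching of $x$. We write $M=M_1$.
\end{definition}
For uniform points in the plane, both $M(X)$ and the length $T(X)$ of the shortest travelling salesman tour are of order $\sqrt n$. The fluctuations of the tour are known to stay bounded.
\begin{proposition}[\cite{rheetalagrand}]\label{prop:tsp}
There is a universal constant $K$ such that, for uniform points in $[0,1]^2$ and all $t\ge 0$:
$$
\PP[\,|T(X)-\EE[T(X)]|\ge t\,]\le K\exp(-t^2/K).
$$
\end{proposition}
For the minimal matching, the known inequalities lose a power of $\log n$ \cite{rhee94,talagrand}. To our knowledge it has remained open whether $M(X)$ satisfies Proposition~\ref{prop:tsp}, and even whether its variance is bounded. The obstacle is parity. Moving one point leaves a defect at its old position and another at its new position, and neither can be repaired locally.
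\begin{example}\label{ex:parity}
Let each $X_i$ equal $(0,0)$ or $(1,1)$ with probability $1/2$. Then $M(X)=\sqrt2$ if an odd number of points lie at the origin, and $M(X)=0$ otherwise. At every sample, moving any one point to the other corner changes $M$ by $\sqrt 2$. McDiarmid's inequality \cite{mcdiarmid} therefore allows fluctuations of order $\sqrt n$, although the variance is $1/2$.
\end{example}
In this example all the points act through a single parity bit, which suggests using such bits as coordinates. Section~\ref{sec:general} proves a concentration inequality in these coordinates. Section~\ref{sec:plane} deduces Gaussian tails for $M(X)$ under every law on the square. Section~\ref{sec:power} treats other dimensions and exponents, and proves lower bounds.

\section{Related work}
Talagrand's convex distance inequality gives Gaussian tails for several planar functionals, including the shortest tour and the minimal spanning tree \cite{talagrand}; see also the monographs \cite{steele,yukich}. These proofs charge each modified point a local price. The minimal matching is treated separately in \cite{rhee94} and \cite[Chapter 11]{talagrand}, with the logarithmic loss mentioned above.

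For $p<d$, Rhee's inequality for smooth Euclidean functionals \cite{rhee93,yukich} bounds the fluctuations of $M_p$ by $n^{1/2-p/(2d)}$, whereas we obtain $n^{1/2-p/d}$. We claim no novelty for the order of the fluctuations when $p=1$ and $d\ge3$. Concentration at the scale $n^{1-p/d}$ of the mean is studied in \cite{dachille} for bipartite matchings and for tours with cost $|e|^p$.

Our starting point is the extension argument of Combes \cite{combes}. A function that is Lipschitz on a high probability set is replaced by its McShane extension \cite{mcshane}, and concentration is proved for the extension. We use this idea with weights that depend on the configuration. It allows us to discard irregular samples. It also turns a function of exactly $n$ points into an equally regular function of a Poisson sample, for which the parity bits form a Markov chain.

Several other ingredients have precedents. The coupling in Section~\ref{sec:general} is that of Marton \cite{marton} and Samson \cite{samson}, which we reprove with weights. Trading parity defects along a path for the spins of a one-dimensional chain is a device from statistical physics, used for the toric code in \cite{alicki}. The fact that long edges force nearly empty regions when $p>1$ has analogues in \cite{bouchitte,dachille}. Our variance lower bound uses local modifications, in the spirit of \cite{rhee91}.

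\section{A concentration inequality with parity labels}\label{sec:general}
\subsection{Statement}
Let $F$ be a finite set. In this section a point is an element of $\{1,\dots,m\}\times F$, and its first coordinate is called its cell. A configuration is a finite multiset of points.
\begin{definition}[parity labels]
For a configuration $x$, let $x_j$ be its part in cell $j$ and $N_j(x)$ the size of that part. The label of cell $j$ is
$$
\tau_j(x)=N_1(x)+\dots+N_j(x) \bmod 2 .
$$
We write $\hat x_j=(x_j,\tau_j(x))$ and $D(x,y)=\{j:\hat x_j\ne\hat y_j\}$. A run is a maximal interval of integers contained in $D(x,y)$.
\end{definition}
Suppose that $x$ and $y$ both have $n$ points, and let $\{i,\dots,k\}$ be a run. The labels of $x$ and $y$ agree at $i-1$, where $\tau_0=0$. They also agree at $k$, because either $k=m$ or $\hat x_{k+1}=\hat y_{k+1}$. Hence
\begin{equation}\label{eq:run}
\text{in each run, the numbers of points of $x$ and of $y$ have equal parity.}
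\end{equation}
Since $x$ and $y$ coincide outside $D=D(x,y)$, we also have
\begin{equation}\label{eq:mass}
\sum_{j\in D}N_j(x)=\sum_{j\in D}N_j(y).
\end{equation}
For $a\in\RR^m$ we use the weighted norm
$$
\|a\|^2=\sum_{j=1}^m\frac{a_j^2}{w_j},\qquad w_j=\sqrt{\frac{m-j+1}{m}} .
$$
The $w_j$ decrease, and $\sum_j 1/w_j\le 2m$.

\begin{proposition}\label{prop:main}
Let $X$ consist of $n\ge m$ independent uniform points, and set $\lambda=n/m$. Let $f$ be a real function of $n$-point configurations and $\YY$ a set of such configurations. Suppose that numbers $b,v\ge0$ and vectors $c,a(x)\in(\RR^+)^m$ satisfy, for all $x,y\in\YY$,
\begin{equation}\label{eq:hyp}
f(y)\le f(x)+b+\sum_{j\in D(x,y)}\Big(a_j(x)+c_j\sqrt{N_j(y)}\Big)
\end{equation}
and
$$
\|a(x)\|\le v,\qquad \Big\|\Big(c_j\sqrt{N_j(x)}\Big)_j\Big\|\le v,\qquad \sqrt\lambda\,\|c\|\le v .
$$
Then there is a number $f_0$ such that for all $s\ge0$:
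$$
\PP\Big[\,|f(X)-f_0|>b+8v\sqrt{s+2+\log\lambda}\,\Big]\le\PP[X\notin\YY]+2e^{-s}.
$$
\end{proposition}
We add three comments.
\begin{itemize}
\item[(i)] As in \cite{combes}, nothing is assumed about $f$ outside $\YY$. Condition \eqref{eq:hyp} is imposed on all pairs in $\YY$, however distant, since this is what the extension formula requires.
\item[(ii)] The bound does not depend on $F$, so it applies to continuous models after discretization.
\item[(iii)] We will let $\YY$, and hence $f_0$, depend on $s$. Suppose that a random variable $G$ and numbers $g_s$ satisfy $\PP[|G-g_s|>\sigma\sqrt s]\le10e^{-s}$ for all integers $s\ge1$. For $s\ge3$ the right side is below $1/2$, so a median of $G$ lies within $\sigma\sqrt s$ of $g_s$. Thus $G$ has Gaussian tails about its median, and integrating them shows that the mean is within $O(\sigma)$ of the median. It follows that
$$
\PP[|G-\EE[G]|\ge t]\le2\exp\big(-t^2/(K\sigma^2)\big)
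$$
for a universal $K$.
\end{itemize}

\subsection{Proof}
We may assume that $\YY$ is not empty. It is a finite set.

\paragraph{Extension.}
For a configuration $z$ of any size, put $\beta_j(z)=c_j\sqrt{N_j(z)}$ and
$$
g(z)=\min_{x\in\YY}\Big\{f(x)+\sum_{j\in D(x,z)}\big(a_j(x)+\beta_j(z)\big)\Big\}.
$$
By \eqref{eq:hyp}, we have $f-b\le g\le f$ on $\YY$. Choose a minimizer $x$ for each $z$, and set $\alpha(z)=a(x)$. Using the same $x$ for another configuration $z'$ changes only the terms indexed by $D(z,z')$. Hence, for all configurations $z,z'$,
\begin{equation}\label{eq:ext}
g(z')\le g(z)+\sum_{j\in D(z,z')}\big(\alpha_j(z)+\beta_j(z')\big),\qquad \|\alpha(z)\|\le v.
\end{equation}

\paragraph{The Poisson chain.}
We identify a configuration $z$ with the sequence $(\hat z_1,\dots,\hat z_m)$. Let $\pi$ be the law of a sample of Poisson($n$) uniform points. Under $\pi$ the contents of the cells are independent, with Poisson($\lambda$) sizes. The law of $\hat z_j$ given the past depends only on the previous label $\epsilon$, and we call it $P_{j,\epsilon}$. Under this law the new label equals $\epsilon$ with probability $(1+\theta)/2$, where $\theta=e^{-2\lambda}\le e^{-2}$.

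Couple $P_{j,0}$ and $P_{j,1}$ as follows. Couple the two labels maximally, then draw the two contents independently, each from its conditional law given its own label. We call this the merging coupling. Conditionally on either of its two components, the labels differ with probability at most $2\theta/(1+\theta)\le1/4$.

\paragraph{Coupling.}
Fix a nonempty $A\subset\YY$, and let $\nu$ be the law of $X$ given $X\in A$. We construct sequences $Y,W,Z$ one coordinate at a time, with initial labels $0$. Let $\FF_j$ be generated by their first $j$ coordinates.

At step $j$, let $q_j$ be the law under $\nu$ of coordinate $j$ given the past $Y_1,\dots,Y_{j-1}$. Let $k_j=P_{j,\epsilon}$, where $\epsilon$ is the label of $Y_{j-1}$. Draw $(Y_j,W_j)$ from a maximal coupling of $q_j$ and $k_j$. If $Y_{j-1}$ and $Z_{j-1}$ have the same label, put $Z_j=W_j$. Otherwise draw $Z_j$ given $W_j$ from the merging coupling, without further reference to $Y_j$. Then $Y\sim\nu$ and $Z\sim\pi$. Set
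$$
H_j=\EE[\mathrm{KL}(q_j\|k_j)],\qquad H=\sum_j w_jH_j,
$$
where $\mathrm{KL}$ denotes relative entropy. We claim that, for $V=Y$ or $V=Z$ and any nonnegative vector $\gamma(V)$,
\begin{equation}\label{eq:coupling}
\EE\Big[\sum_j\gamma_j(V)\indic(Y_j\ne Z_j)\Big]\le4\sqrt{H\,\EE[\|\gamma(V)\|^2]}.
\end{equation}

The law of $V_j$ given $\FF_{j-1}$ depends only on $V_1,\dots,V_{j-1}$. So, for an event in $\FF_j$, conditioning on $V$ is the same as conditioning on $V_1,\dots,V_j$. Let $E_j$ be the event that $Y_j$ and $Z_j$ have different labels, and define
$$
u_j=\PP[Y_j\ne W_j|V],\qquad e_j=\PP[E_j|V],\qquad d_j=\PP[Y_j\ne Z_j|V],
$$
with $e_0=0$. Outside $E_{j-1}$ we have $W_j=Z_j$. On $E_{j-1}$, given $\FF_{j-1}$ and $V_j$, the labels of $W_j$ and $Z_j$ differ with probability at most $1/4$; when $V=Y$, condition further on $W_j$ to see this. Therefore
$$
d_j\le u_j+e_{j-1},\qquad e_j\le u_j+e_{j-1}/4 .
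$$
Write $|u|_w^2=\EE[\sum_jw_ju_j^2]$. As $w_j$ decreases, $|(e_{j-1})_j|_w\le|e|_w$. It follows that $|e|_w\le\frac43|u|_w$ and $|d|_w\le\frac73|u|_w$.

To bound $u_j$ we use Jensen's inequality. If $V=Y$ we condition on $(\FF_{j-1},Y_j)$, and if $V=Z$ we condition on $(\FF_{j-1},W_j,Z_j)$. This bounds $\EE[u_j^2]$ by, respectively,
$$
\EE\Big[\sum q_j\,(1-k_j/q_j)_+^2\Big]\qquad\text{and}\qquad\EE\Big[\sum k_j\,(1-q_j/k_j)_+^2\Big],
$$
with sums over the states of cell $j$. Both are at most $2H_j$, by the inequality
$$
t\log t-t+1\ge\frac{(1-t)^2}{2\max(1,t)}
$$
applied to $t=q_j/k_j$. Hence $|d|_w\le\frac73\sqrt{2H}\le4\sqrt H$, and \eqref{eq:coupling} follows from the Cauchy--Schwarz inequality.

\paragraph{Entropy.}
The law of $X$ is $\pi$ conditioned on having $n$ points. On the first $j$ cells, its density with respect to $\pi$ is
$$
\frac{\PP[\mathrm{Poisson}(\lambda(m-j))=n-N_1-\dots-N_j]}{\PP[\mathrm{Poisson}(n)=n]} .
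$$
The denominator is at least $1/(e\sqrt n)$ by Stirling's bound. By Fourier inversion, each atom of a Poisson($r$) law has mass at most
$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-r(1-\cos t)}dt\le(2r)^{-1/2}.
$$
So the density is at most $e/w_j$ for $j<m$, and at most $e\sqrt\lambda/w_m$ for $j=m$. With $h=\log(1/\PP[X\in A])$, the chain rule for relative entropy gives
$$
H_1+\dots+H_j\le h+1+\log\lambda+\log(1/w_j).
$$
We sum by parts, with $w_1=1$ and $w_{m+1}=0$:
\begin{align*}
H&=\sum_j(w_j-w_{j+1})(H_1+\dots+H_j)\\
&\le h+1+\log\lambda+\int_0^1\log(1/w)\,dw=h+2+\log\lambda .
\end{align*}
This is the purpose of the weights: without them, fixing the number of points would cost about $\frac12\log n$.

\paragraph{The tail bound.}
Since $Y\in\YY$, we have $\|\beta(Y)\|\le v$. Also $\EE[\|\beta(Z)\|^2]=\lambda\|c\|^2\le v^2$. Apply \eqref{eq:ext} to $(Y,Z)$ in both orders, and then \eqref{eq:coupling} to each of the two weights. This gives $|\EE[g(Y)]-\EE[g(Z)]|\le8v\sqrt H$. The number $f_0=\EE[g(Z)]$ does not depend on $A$, and
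$$
\big|\EE[f(X)|X\in A]-f_0\big|\le b+8v\sqrt{h+2+\log\lambda}.
$$
Take for $A$ the part of $\YY$ on which $f-f_0>b+8v\sqrt{s+2+\log\lambda}$. If it is not empty, then $h>s$, so its probability is at most $e^{-s}$. The same argument applies to $f_0-f$, and the proposition follows.

\section{Minimal matching in the plane}\label{sec:plane}
\subsection{Statement}
We write $x+y$ for the union of two multisets, with multiplicities added.
\begin{proposition}\label{prop:plane}
There is a universal constant $K$ with the following property. Let $X_1,\dots,X_n$ be i.i.d.\ with an arbitrary law on $[0,1]^2$. Let $f$ be a function of $n$-point multisets such that
\begin{equation}\label{eq:flat}
|f(x)-f(y)|\le M(x+y)\qquad\text{for all }x,y.
\end{equation}
Then $\PP[|f(X)-\EE[f(X)]|\ge t]\le2\exp(-t^2/K)$ for all $t\ge0$.
\end{proposition}
The function $M$ satisfies \eqref{eq:flat}. Indeed, superpose optimal matchings of $x$ and of $x+y$. Points of $x$ have degree two and points of $y$ have degree one, so the points of $y$ are paired by edge-disjoint paths. The triangle inequality gives $M(y)\le M(x)+M(x+y)$. This answers the question of the introduction.
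\begin{corollary}\label{cor:plane}
For every even $n$, every law on $[0,1]^2$ and all $t\ge0$:
$$
\PP[\,|M(X)-\EE[M(X)]|\ge t\,]\le2\exp(-t^2/K).
$$
In particular $\Var(M(X))\le2K$.
\end{corollary}
\begin{example}
For odd $n$ one usually leaves one point unmatched. The resulting length is $\min_{z\in[0,1]^2}M(x+\{z\})$. Each function in this minimum satisfies \eqref{eq:flat}, so the minimum does too, and Corollary~\ref{cor:plane} holds for odd $n$ as well.
\end{example}

\subsection{Proof}
For each $d$ there is a surjection $\varphi:[0,1]\to[0,1]^d$ with
\begin{equation}\label{eq:curve}
|\varphi(t)-\varphi(t')|\le C_0|t-t'|^{1/d},
\end{equation}
where $C_0$ depends only on $d$ \cite{milne}. By running the curve forward and then backward, we may assume $\varphi(0)=\varphi(1)$. Here $d=2$.

\paragraph{Cells.}
Let $q$ be the quantile function of $\min\varphi^{-1}(X_1)$. We may write $X_i=\varphi(q(U_i))$, with $U_i$ independent and uniform on $(0,1)$. Divide $(0,1)$ into $nk$ equal intervals and round each $U_i$ to the midpoint of its interval. As $k\to\infty$ the rounded sample converges almost surely to $X$. By \eqref{eq:flat}, $f$ is continuous and bounded. It therefore suffices to treat the rounded sample, with constants independent of $k$.

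This is the setting of Section~\ref{sec:general} with $m=n$, $\lambda=1$ and $|F|=k$, where cell $j$ corresponds to $U_i\in((j-1)/n,j/n)$. Put $t_0=0$, $t_n=1$ and $t_j=q(j/n)$ otherwise. The points of cell $j$ lie on the arc $\varphi([t_{j-1},t_j])$, and the numbers $\delta_j=t_j-t_{j-1}$ sum to one. Because the curve is closed, we may renumber the cells cyclically. The average of $\sum_j\delta_j/w_j$ over the $n$ rotations is $\frac1n\sum_j1/w_j$, so we can choose a rotation for which
$$
\sum_j\delta_j/w_j\le2 .
$$

\paragraph{Differences.}
Take two configurations $x,y$ of $n$ points. For $j\in D(x,y)$, draw the polygonal path which starts and ends at the endpoints of arc $j$ and visits the points of $x_j+y_j$ in the order of the curve. By \eqref{eq:curve} and the Cauchy--Schwarz inequality, its length is at most $C_0\sqrt{\delta_j(N_j(x)+N_j(y)+1)}$.

The paths of a run join into a single path. By \eqref{eq:run} it carries an even number of points of $x+y$, which we match consecutively. Outside $D(x,y)$ we match each point of $x$ to its copy in $y$, at no cost. By \eqref{eq:flat},
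\begin{equation}\label{eq:planediff}
f(y)\le f(x)+C_0\sum_{j\in D(x,y)}\sqrt{\delta_j\big(N_j(x)+N_j(y)+1\big)} .
\end{equation}

\paragraph{The high probability set.}
Fix $s\ge1$ and let $B=\{j:\delta_j/w_j>1/s\}$, so that $|B|\le2s$. Let $\YY$ be the set of $n$-point configurations with
$$
\sum_{j\in B}N_j\le5s\qquad\text{and}\qquad\sum_{j\notin B}\frac{s\delta_j}{w_j}N_j\le5s .
$$
Both sums have the form $\sum_jh_jN_j$ with $h_j\in[0,1]$ and $\sum_jh_j\le2s$. For such a sum,
$$
\EE\Big[e^{\sum_jh_jN_j(X)}\Big]=\Big(1+\frac1n\sum_j(e^{h_j}-1)\Big)^n\le e^{4s}.
$$
Markov's inequality gives $\PP[X\notin\YY]\le2e^{-s}$.

For $x,y\in\YY$, the cells of $B$ contribute at most $b=C_0\sqrt{12s}$ to \eqref{eq:planediff}, again by Cauchy--Schwarz. Hence the hypotheses of Proposition~\ref{prop:main} hold with this $b$ and
$$
a_j(x)=C_0\sqrt{\delta_j(N_j(x)+1)}\,\indic(j\notin B),\quad c_j=C_0\sqrt{\delta_j}\,\indic(j\notin B),\quad v=\sqrt7\,C_0 .
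$$
We obtain $\PP[|f(X)-f_0|>C\sqrt s]\le4e^{-s}$ with $C$ universal. Comment (iii) completes the proof.

\section{Extension to other dimensions and exponents}\label{sec:power}
\subsection{Statement}
For $p>1$ the cost violates the triangle inequality. The price of a local change then depends on the holes of the sample, and the set $\YY$ must control these as well.
\begin{proposition}\label{prop:power}
Let $d\ge1$ and $0<p\le d$. There is a constant $K=K(d,p)$ such that, for $n$ even, $X_1,\dots,X_n$ independent and uniform on $[0,1]^d$, and all $t\ge0$:
$$
\PP\Big[\,|M_p(X)-\EE[M_p(X)]|\ge t\,n^{1/2-p/d}\,\Big]\le2\exp(-t^2/K).
$$
\end{proposition}
\begin{proposition}\label{prop:lower}
Let the points be independent and uniform on $[0,1]^d$.
\begin{itemize}
\item[(a)] If $p>d$, the conclusion of Proposition~\ref{prop:power} fails for every $K$.
\item[(b)] If $d\ge2$, there is $c_d>0$ such that $\Var(M(X))\ge c_d\,n^{1-2/d}$ for all large even $n$.
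\end{itemize}
\end{proposition}
\begin{corollary}
For uniform points in the unit square and large even $n$, the variance of $M(X)$ lies between two positive universal constants.
\end{corollary}

\subsection{Proof of the upper bound}
From now on $C$ denotes constants that depend only on $d$ and $p$. Visiting points in the order of the curve \eqref{eq:curve}, and using H\"older's inequality, we can join any $k$ points in a cube of side $R$ by a path of cost at most
\begin{equation}\label{eq:path}
CR^pk^{1-p/d}\le C(R^d+k).
\end{equation}
When $k$ is even, this also bounds their minimal matching.

We may assume $n\ge10$. Rescale the cube to $[0,L]^d$, where $L$ is a power of two such that $m=L^d$ and $\lambda=n/m$ satisfy $10\le\lambda<10\cdot2^d$. This multiplies $M_p$ by $m^{p/d}$, so we must prove Gaussian tails at scale $\sqrt m$. The cells are the unit cubes, numbered so that consecutive cells share a face. As before, we may round the points to a fine grid inside each cell.

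A dyadic cube $Q$ always has side at least one, and $|Q|$ is its volume. We call $Q$ \emph{sparse} for $x$ if at least half of its cells contain no point of $x$.

\begin{lemma}\label{lem:edges}
Fix an optimal matching of $x$.
\begin{itemize}
\item[(a)] For any $o$ and $r>0$, at most $5^d$ edges join the ball $B(o,r)$ to points at distance at least $4r$ from $o$.
\item[(b)] Let $1<p\le d$. There is a constant $\ell_0\ge1$ such that the midpoint of every edge $e$ of length $|e|\ge\ell_0$ lies in a sparse dyadic cube $Q_e$ with $|e|\le C\,\side(Q_e)$. For every set $S$ of such edges,
$$
\sum_{e\in S}|e|^p\le C\Big|\bigcup_{e\in S}Q_e\Big| .
$$
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $o=0$. Let $uu'$ and $vv'$ be two such edges, with $|u|,|v|\le r$ and $|u'|\ge|v'|\ge4r$. If the unit vectors $u'/|u'|$ and $v'/|v'|$ are within distance $1/2$, then
$$
|u'-v'|\le|u'|-|v'|/2<|u-u'|,\qquad|u-v|\le2r<|v-v'| .
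$$
The edges $uv$ and $u'v'$ would then be cheaper. So the unit vectors are $1/2$-separated, and a volume comparison shows that there are at most $5^d$ of them.

(b) Choose $\eta\in(0,1/2)$ with $2(1/2+\eta)^p<1$. Let $e=uv$ have length $\ell$ and midpoint $o$. No edge $u'v'$ has both ends in $B(o,\eta\ell)$, since $uu'$ and $vv'$ together would cost less than $e$ alone. By (a), the ball $B(o,\eta\ell/4)$ contains at most $5^d$ points. For $\ell\ge\ell_0$ with $\ell_0$ large, this ball contains a dyadic cube $Q_e\ni o$ of side at least $\eta\ell/(8\sqrt d)$ and volume at least $2\cdot5^d$. This cube is sparse.

Now group the edges of $S$ according to the maximal member $Q$ of $\{Q_e:e\in S\}$ that contains $Q_e$. The $k$ edges of a group lie in a cube of side $C\,\side(Q)$, and they form an optimal matching of their own endpoints. Their total cost $\Sigma$ is at least $k$. By \eqref{eq:path}, $\Sigma\le C\,\side(Q)^p\,\Sigma^{1-p/d}$, so $\Sigma\le C|Q|$. The maximal cubes have disjoint interiors, and the claim follows.
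\end{proof}

We say that a cell is \emph{near} $Q$ if its distance to $Q$ is at most $\kappa\,\side(Q)$, where $\kappa=\kappa(d,p)$ is a sufficiently large constant.

\begin{lemma}\label{lem:repair}
Let $x,y$ have $n$ points, and let $D=D(x,y)$. Let $U$ be the union of the dyadic cubes that are sparse for $x$ and have a cell of $D$ near them. Then
$$
M_p(y)\le M_p(x)+C\sum_{j\in D}(1+N_j(x))+C|U| .
$$
\end{lemma}
\begin{proof}
Put $R=\sum_{j\in D}(1+N_j(x)+N_j(y))$. By \eqref{eq:mass}, it suffices to bound $M_p(y)-M_p(x)$ by $C(R+|U|)$. If $p\le1$ the cost is a metric. The argument of Section~\ref{sec:plane}, with paths through the points and the cell centres of each run, then gives the bound $CR$. Assume from now on that $p>1$.

We will use the following fact. If a connected graph has an even number of vertices, then they have a perfect matching whose cost is at most $2^{p-1}$ times that of the graph. To see this, take a deepest leaf of a rooted spanning tree. Match it to a sibling if it has one, and to its parent otherwise. Remove the pair and repeat. The pairs are joined by edge-disjoint paths of at most two edges, which proves the fact.

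\emph{A graph on $y$.} Partition $[0,L]^d$ into the cells that contain points of $y$ and the maximal dyadic cubes that contain none. Let $Q(j)$ be the part containing cell $j$, and let $\QQ=\{Q(j):j\in D\}$. For $Q\in\QQ$ choose a point $r(Q)$ of $y$, in $Q$ if possible and otherwise in the dyadic parent of $Q$. It lies within $2\sqrt d\,\side(Q)$ of every point of $Q$.

Outside the cells of $D$ we identify the points of $x$ and $y$, and call them common. For a point $u$ of $x$, put $\psi(u)=u$ if $u$ is common, and $\psi(u)=r(Q(j))$ if $u$ lies in a cell $j\in D$. Fix an optimal matching of $x$. The \emph{old} edges of our graph are the edges of this matching with two common ends. The \emph{new} edges are:
\begin{itemize}
\item[(1)] $\psi(u)\psi(v)$, for every other edge $uv$ of the matching;
\item[(2)] $r(Q(j))\,r(Q(j+1))$, whenever $j,j+1\in D$;
\item[(3)] $v\,r(Q(j))$, for every point $v$ of $y$ in a cell $j\in D$.
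\end{itemize}
There are at most $R$ new edges, and loops are ignored.

Every component $G$ of this graph has an even number of vertices. Indeed, the edges (2) and (3) place the points of $y$ in a run, and the points $r(Q(j))$ of that run, in a single component. By \eqref{eq:run}, the sizes of $G$ and $\psi^{-1}(G)$ therefore have the same parity. The set $\psi^{-1}(G)$ is a union of matched pairs of $x$, so its size is even.

\emph{Shortening the new edges.} Assign each new edge to a largest cube $Q$ among the one or two cubes in its definition. An edge of type (1) with $|u-v|>\side(Q)$ costs at most $C|u-v|^p$, and we keep it. The other $k_Q$ edges assigned to $Q$ form a star with centre $r(Q)$ and radius at most $C\,\side(Q)$. We replace this star by a path through the same vertices, which by \eqref{eq:path} costs at most $C(|Q|+k_Q)$. The components do not change.

\emph{Matching $y$.} A component without new edges is a single old edge, which we keep. To every other component we apply the fact above. The old edges are disjoint, so an old edge in such a component touches a new edge, and it can only do so at a point $r(Q)$. Thus
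$$
M_p(y)\le M_p(x)+C\Big(R+\sum_{Q\in\QQ}|Q|+\sum_{e\in S}|e|^p\Big),
$$
where $S$ consists of the edges of the matching of $x$ with an end in a cell of $D$ or at a common point $r(Q)$. Note that $|S|\le R$.

The cubes of $\QQ$ with more than half of their cells in $D$ have total volume at most $2|D|$. Any other cube of $\QQ$ contains no point of $y$ and has at least half of its cells outside $D$. It is therefore sparse for $x$, and contained in $U$. Hence $\sum_{Q\in\QQ}|Q|\le2R+|U|$.

The edges of $S$ shorter than $\ell_0$ cost at most $CR$ in total. Those with an end $r(Q)$ and length at most $\side(Q)$ cost at most $\sum_{Q\in\QQ}|Q|$. Each remaining edge $e$ has an end within $2\sqrt d\,|e|$ of a cell of $D$. For $\kappa$ large that cell is near $Q_e$, so $Q_e\subset U$. By Lemma~\ref{lem:edges}(b), these edges cost at most $C|U|$.
\end{proof}

\paragraph{The high probability set.}
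Fix an integer $s$ with $1\le s\le m$, and let $T=\log(em/s)\ge1$. We will use that $T^5\sqrt{s/m}$ is bounded, and that $1/w_j\le\sqrt{m/s}$ for $j\le m-s$. Let $\QQ_j(x)$ be the set of dyadic cubes of volume at most $T$ that are sparse for $x$ and have cell $j$ near them. Define
\begin{align*}
F_1&=\sum_j(N_j-T)_+, & F_2&=\Big|\bigcup\{Q:Q\text{ sparse},\ |Q|>T\}\Big|,\\
F_3&=\sum_{j\le m-s}\frac{\min(N_j,T)^2}{w_j}, & F_4&=\sum_{j\le m-s}\frac1{w_j}\sum_{Q\in\QQ_j}|Q|^2 .
\end{align*}
Let $\YY$ be the set of $n$-point configurations with $F_1,F_2\le C_1s$ and $F_3,F_4\le C_1m$. We claim that $\PP[X\notin\YY]\le8e^{-s}$ if the constant $C_1$ is large enough.

Each $F_i$ is monotone under the addition of points, and $n$ is a median of the Poisson($n$) law. So each condition fails with at most twice the probability it has when the $N_j$ are independent Poisson($\lambda$) variables. We show that in this model each condition fails with probability at most $e^{-s}$. There a cube $Q$ is sparse with probability at most $2^{|Q|}e^{-\lambda|Q|/2}\le e^{-4|Q|}$.

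For $F_1$, we have
$$
\EE[e^{F_1}]\le(1+e^{-T}\EE[e^{N_1}])^m\le e^{Cs}.
$$
The quantity $F_2$ is the total volume of a family of disjoint sparse cubes, namely the maximal ones. Summing over all disjoint families gives
$$
\EE[e^{F_2}]\le\prod_{|Q|>T}\big(1+e^{-3|Q|}\big)\le\exp(me^{-T})\le e^s .
$$
Markov's inequality settles these two cases.

For the other two, recall the Chernoff bound: a sum $\Sigma$ of independent variables in $[0,B]$ satisfies $\PP[\Sigma>2\EE[\Sigma]+Bu]\le e^{-u}$. For $F_3$ we have $\EE[F_3]\le Cm$, and we take $B=T^2\sqrt{m/s}$ and $u=s$, so that $Bu\le Cm$.

A cell is near at most $C$ cubes of each size, so $\EE[F_4]\le Cm$. At most $C|Q|$ cells are near a cube $Q$, so each cube contributes at most $B=CT^3\sqrt{m/s}$ to $F_4$. Cubes of equal size contribute independently, and there are at most $T$ sizes. We apply the Chernoff bound to each size with $u=s+T$. Outside an event of probability $Te^{-s-T}\le e^{-s}$, we get
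$$
F_4\le Cm+TB(s+T)\le Cm+CT^5\sqrt{ms}\le Cm .
$$
This proves the claim.

\paragraph{Applying the inequality.}
Put
$$
\alpha_j(x)=1+\min(N_j(x),T)+\sum_{Q\in\QQ_j(x)}|Q| .
$$
The volumes of dyadic cubes grow geometrically, so the last sum is at most $C$ times its largest term. Hence $\alpha_j\le CT$, and on $\YY$
$$
\sum_{j\le m-s}\alpha_j^2/w_j\le C(m+F_3+F_4)\le Cm .
$$
For $x,y\in\YY$, Lemma~\ref{lem:repair} gives
\begin{align*}
M_p(y)-M_p(x)&\le C\big(F_1(x)+F_2(x)\big)+C\sum_{j\in D(x,y)}\alpha_j(x)\\
&\le CsT+C\sum_{j\in D(x,y),\ j\le m-s}\alpha_j(x).
\end{align*}
Proposition~\ref{prop:main} applies with $a_j=C\alpha_j\indic(j\le m-s)$, $c=0$, $v=C\sqrt m$ and $b=CsT\le C\sqrt{ms}$. It yields
$$
\PP\big[\,|M_p(X)-f_0|>C\sqrt{ms}\,\big]\le10e^{-s}.
$$
For $s>m$ this holds with $f_0=0$, because $M_p\le Cm$ by \eqref{eq:path}. Comment (iii) now gives Proposition~\ref{prop:power}.

\subsection{Proof of the lower bounds}
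For (a) we work in $[0,1]^d$. If $X_1\in[3/4,1]^d$ and the other points lie in $[0,1/4]^d$, then $M_p\ge2^{-p}$. If all points lie in $[0,r]^d$, then \eqref{eq:path} with exponent $d$ gives
$$
M_p\le(\sqrt d\,r)^{p-d}M_d\le Cr^p,
$$
which is at most $2^{-p-1}$ for a small constant $r$. Both events have probability at least $e^{-Cn}$, and one of them forces $|M_p-\EE[M_p]|\ge2^{-p-2}$. The inequality of Proposition~\ref{prop:power} would bound this probability by $2\exp(-n^{2p/d-1}/(CK))$. Since $2p/d-1>1$, this is impossible for large $n$.

For (b) we use the rescaled cube and its cells, without rounding. Let $k$ be a large integer, depending only on $d$. For a cell with centre $o$, let $A_0=B(o,1/k)^k$. Let $A_1$ be the set of $k$-tuples in $B(o,1/8)$ whose mutual distances exceed $\eta_dk^{-1/d}$, where $\eta_d>0$ is small enough that $A_1$ has positive measure for all $k$. As $d\ge2$, the two sets are disjoint for large $k$. Call the cell special if it contains exactly $k$ points and these, listed by index, form a tuple of $A_0\cup A_1$. For large $n$, the expected number of special cells is at least $m/C$.

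Suppose that a special cell holds a tuple of $A_1$. All other points are at distance at least $1/2$ from $o$, so by Lemma~\ref{lem:edges}(a) at most $5^d$ edges of an optimal matching leave the cell. Replace the tuple by any tuple of $A_0$, keeping the same pairs of indices. The length decreases by at least
$$
\frac{k-5^d}{2}\,\eta_dk^{-1/d}-1-\frac{5^d}{4},
$$
which is at least $1$ when $k$ is large.

Now condition on the cell of each point, on the set of special cells, and on the positions of the points outside the special cells. The tuples in the special cells are then independent. Each lies in $A_1$ with the same probability $\gamma\in(0,1)$, which depends only on $d$; let $I_j$ be the indicator of this event for cell $j$. By the previous paragraph, the conditional covariance of $M$ and $I_j$ is at least $\gamma(1-\gamma)$. By Bessel's inequality, the conditional variance of $M$ is at least $\gamma(1-\gamma)$ times the number of special cells. Thus $\Var(M)\ge m/C$ in the rescaled cube, and dividing by $L^2=m^{2/d}$ proves (b).

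\section{Conclusion}
The planar minimal matching has the same Gaussian concentration as the shortest tour, under every law on the square. Parity labels make its differences local, and the extension argument means that these differences need to be controlled only on a high probability set of $n$-point samples. Two questions remain: whether the scale $n^{1/2-p/d}$ is also a lower bound on the fluctuations when $p>1$, and whether Corollary~\ref{cor:plane} holds for independent points that are not identically distributed.

\end{document}
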